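\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\normal}{\mathcal N}
\newcommand{\mmid}{\,\Vert\,}
\newcommand{\D}{\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\epssc}{\varepsilon_{\rm score}}

\title{One inequality per denoising step: a short convergence proof for diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Chewi, Li, Li, Salim, and Zhang
that a denoising diffusion probabilistic model (DDPM) with Lipschitz scores and
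an $L^2$-accurate score estimate converges in polynomially many steps. The idea
is to apply the Gaussian log-Sobolev inequality to each transition of the
sampler. The proof (1) takes place in discrete time, with no reversal of SDEs
and no Girsanov theorem; (2) needs no approximation argument on path space; and
(3) needs no perturbation bound for the score and no moment bound for the
forward process. It covers the original algorithm under the original hypotheses,
and gives the bound in KL divergence with explicit constants.
\end{abstract}

\section{Introduction}

Score-based generative models (SGMs), and denoising diffusion probabilistic
models (DDPMs) in particular~\cite{SWMG15,HJA20}, generate samples by undoing a
process that gradually corrupts the data distribution $q$ with Gaussian noise.
Each denoising step uses an estimate of the \emph{score}, the gradient of the
log-density of the corrupted data. Chen, Chewi, Li, Li, Salim, and
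Zhang~\cite[Theorem~2]{CCL23} showed that, when the scores are Lipschitz,
accuracy of this estimate in $L^2$ is enough for efficient sampling, however far
$q$ is from being log-concave.

The algorithm in their theorem is a Markov chain with finitely many Gaussian
transitions. Its analysis, both in~\cite{CCL23} and in the streamlined form due
to Chen, Lee, and Lu~\cite{CLL23}, passes through continuous time. This creates
work of three kinds.
\begin{enumerate}
\item \textbf{Time reversal.} The noising process has to be reversed as a
stochastic differential equation (SDE), so that its drift can be compared with
that of the algorithm.
\item \textbf{Justifying the comparison.} An $L^2$ bound on the score error does
not give Novikov's condition. In~\cite{CCL23}, Girsanov's theorem is therefore
localized by stopping times, and limits are taken on path space. In~\cite{CLL23},
it is replaced by a differential inequality, whose justification takes a
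separate technical appendix.
\item \textbf{Estimates between grid points.} The score has to be controlled
throughout each step. For this, \cite{CCL23} combines a perturbation lemma
from~\cite{LLT22} with moment and movement bounds.
\end{enumerate}

\subsection{Our contributions}

We give a proof in which none of these tasks arises.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]
If the scores are $L$-Lipschitz, $q$ has finite KL divergence from the standard
Gaussian on $\R^d$, and the $L^2$ score error is $\widetilde O(\varepsilon)$,
then $\widetilde O(L^2d/\varepsilon^2)$ steps of DDPM reach total variation (TV)
distance $\varepsilon$ from $q$.
\end{theorem}

A single transition of the sampler is Gaussian, so it satisfies a log-Sobolev
inequality (LSI) whatever the data and the score estimate may be. By Bayes' rule,
the exact denoising transition contains the same Gaussian factor, which cancels
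in the ratio of the two densities. The LSI then bounds the error of the step by
the mean squared difference between the true score at one grid point and a
multiple of the estimated score at the next. The rest is a least-squares
estimate.

The Gaussian LSI is not an additional ingredient. It is equivalent to the
exponential convergence of the Ornstein--Uhlenbeck process in KL divergence,
which~\cite{CCL23} and~\cite{CLL23} already use to control the initialization.
Apart from this fact in its two forms, we quote only the chain rule, the
data-processing inequality, and Pinsker's inequality.

\subsection{Prior work}

The closest work is that of Chen, Lee, and Lu~\cite[Section~2.1]{CLL23}. They
strengthened the theorem of~\cite{CCL23} from TV to KL and removed the second
moment from the discretization error, so these two features of
Theorem~\ref{thm:main} are theirs. We also borrow their device of comparing the
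score with its value at the rescaled noisy point, in~\eqref{eq:variance} below.
The later analyses~\cite{BDDD24,CDG23} weaken the smoothness hypothesis, using
early stopping or a different integrator. Both rely on Girsanov's theorem and on
It\^o calculus for the score.

Discrete-time analyses also exist. Splitting the KL divergence over denoising
steps goes back to~\cite{SWMG15,HJA20}. Liang, Ju, Liang, and
Shroff~\cite{LJLS24} treat the exact transition as a tilted Gaussian and expand
the tilt, while Li and Yan~\cite{LY25} obtain sharper TV rates through a much
longer argument. The simplest discrete-time analysis we know is due to Reeves and
Pfister~\cite{RP25}, who compute the divergence through entropies and integrate
the I-MMSE relation across each step. Their guarantee is for a different sampler
and for a Gaussian smoothing of $q$, whereas the theorem of~\cite{CCL23} compares
the output with $q$ itself. The Bayes form of the exact transition is also used
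in~\cite{Hua24,CCDR26}, to design algorithms that sample from it.

The two score identities in Lemma~\ref{lem:score} are classical. One is
Tweedie's formula~\cite{Efr11}. The other goes back to Stam and
Blachman~\cite{Sta59,Bla65}, and is called the target score identity
in~\cite{DHWD24}. Our contribution is the use of the sampler's own LSI
in~\eqref{eq:key}, which we have not seen in earlier analyses of DDPM, and the
proof that results from it.

\section{Background on DDPM}\label{scn:background}

We use the setting of~\cite{CCL23}. A measure and its density are denoted by the
same symbol, and $\gamma^d=\normal(0,I_d)$. The data distribution $q$ has a
positive $C^1$ density on $\R^d$. Fix a step size $h>0$ and a number of steps
$N\ge1$, and put
\[
T=Nh\,,\qquad \eta=e^{2h}-1\,,\qquad \beta=\frac{2}{e^h+1}\,.
\]
Let $\varphi$ be the density of $\normal(0,\eta I_d)$.

\paragraph{Forward process.}
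Let $q_t$ be the law at time $t$ of the Ornstein--Uhlenbeck (OU) process started
from $q$. That is, $q_t$ is the law of $e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$ for
independent $X_0\sim q$ and $Z\sim\gamma^d$. On the grid, we realize
$X_k\sim q_{kh}$ through
\begin{equation}\label{eq:forward}
e^hX_k=X_{k-1}+\sqrt\eta\,Z_k\,,\qquad k=1,\dots,N\,,
\end{equation}
where $Z_1,\dots,Z_N\sim\gamma^d$ are independent of each other and of $X_0$.

\paragraph{Reverse process.}
By Bayes' rule, the density of $X_{k-1}$ given $X_k=y$ is
\begin{equation}\label{eq:reverse}
\rho_{k,y}(x)\propto q_{(k-1)h}(x)\,\varphi(x-e^hy)\,.
\end{equation}
Here and below, $\propto$ hides a factor that does not depend on $x$. The kernel
$\rho_k$ carries $q_{kh}$ to $q_{(k-1)h}$.

\paragraph{The algorithm.}
We are given measurable estimates $s_{kh}:\R^d\to\R^d$ of the scores
$\nabla\ln q_{kh}$. DDPM starts from $p_0=\gamma^d$ and, for $k=N,\dots,1$,
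replaces the current point $y$ with a draw from
\[
\pi_{k,y}=\normal\bigl(e^hy+2\,(e^h-1)\,s_{kh}(y),\ \eta I_d\bigr)\,.
\]
This is exactly the step in~\cite[Section~2.1]{CCL23}, where it is described as
running the linear equation $\D U_t=\{U_t+2s_{kh}(y)\}\,\D t+\sqrt2\,\D B_t$ for
time $h$ from $U_0=y$. Since $2\,(e^h-1)=\eta\beta$, expanding the square gives
\begin{equation}\label{eq:alg}
\pi_{k,y}(x)\propto \exp\bigl(\beta\,\langle s_{kh}(y),x\rangle\bigr)\,
\varphi(x-e^hy)\,.
\end{equation}
We write $p_{jh}$ for the law after $j$ steps. Thus $\pi_k$ carries $p_{T-kh}$ to
$p_{T-(k-1)h}$, and the output has law $p_T$.

\section{Results}

We need two of the three assumptions of~\cite[Theorem~2]{CCL23}, and only at the
grid points.

\begin{assumption}[Lipschitz score]\label{ass:lip}
There is a constant $L\ge1$ such that $\nabla\ln q_{kh}$ is $L$-Lipschitz for
$0\le k<N$.
\end{assumption}

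\begin{assumption}[score estimation error]\label{ass:score}
The estimates satisfy
$\E_{q_{kh}}\norm{s_{kh}-\nabla\ln q_{kh}}^2\le\epssc^2$ for $1\le k\le N$.
\end{assumption}

\begin{theorem}[DDPM]\label{thm:main}
Under Assumptions~\ref{ass:lip} and~\ref{ass:score}, for every $h>0$ and
$N\ge1$,
\begin{equation}\label{eq:main_kl}
\KL(q\mmid p_T)\le
\underbrace{e^{-2T}\KL(q\mmid\gamma^d)}_{\text{initialization}}
+\underbrace{7e^{4h}L^2dhT}_{\text{discretization}}
+\underbrace{3\,\epssc^2T}_{\text{score estimation}}\,.
\end{equation}
Consequently,
\begin{equation}\label{eq:main_tv}
\TV(p_T,q)\le\sqrt{\KL(q\mmid\gamma^d)}\,e^{-T}+2e^{2h}L\sqrt{dhT}
+2\,\epssc\sqrt T\,.
\end{equation}
\end{theorem}
\begin{proof}
The proof occupies Section~\ref{scn:proofs}.
\end{proof}

This contains~\cite[Theorem~2]{CCL23} in full. That theorem assumes in addition
that the score is $L$-Lipschitz at all times, that
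$\mathfrak m_2^2=\E_q\norm{\cdot}^2$ is finite, and that $h\lesssim1/L$, where
$\lesssim$ hides a universal constant. Its conclusion is
\[
\TV(p_T,q)\lesssim\sqrt{\KL(q\mmid\gamma^d)}\,e^{-T}
+(L\sqrt{dh}+L\mathfrak m_2h)\sqrt T+\epssc\sqrt T\,.
\]
When $h\lesssim1/L\le1$ we have $e^{2h}\lesssim1$, so~\eqref{eq:main_tv} gives
this bound, without the term in $\mathfrak m_2$.

For the iteration complexity, let $\varepsilon\in(0,1)$ and choose
$T=\ln\bigl(e+\sqrt{\KL(q\mmid\gamma^d)}/\varepsilon\bigr)$ and
$N=\lceil L^2dT^2/\varepsilon^2\rceil$. Then $\TV(p_T,q)\lesssim\varepsilon$
whenever $\epssc\le\varepsilon/\sqrt T$.

\section{Technical overview}

By the chain rule, the KL errors of the individual steps add up. So it is enough
to show that $\KL(\rho_{k,y}\mmid\pi_{k,y})$ is of order $L^2dh^2+\epssc^2h$ on
average over $y\sim q_{kh}$.

The order of the two arguments matters. An LSI is a property of the
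\emph{second} argument, which here is a Gaussian of variance $\eta\approx2h$.
Hence no convexity or isoperimetry is required of $q$ or of $\rho_{k,y}$. The
gradient in the LSI is taken in $x$ with $y$ fixed, so the score estimate is
never differentiated. Finally, all expectations are taken under the forward
process, where Assumption~\ref{ass:score} applies.

The LSI supplies one factor of $h$. The second factor in the discretization error
comes from the fact that the score at $X_k$ is, up to scaling, the best predictor
of the score at $X_{k-1}$ given $X_k$. It therefore does at least as well as the
earlier score evaluated at $e^hX_k$, whose mean squared error is at most
$L^2\eta d$ by~\eqref{eq:forward}.

\subsection*{Notation}

When a step $k\in\{1,\dots,N\}$ is fixed, we abbreviate
\begin{itemize}
\item $(X,Y,Z)=(X_{k-1},X_k,Z_k)$, so that $e^hY=X+\sqrt\eta\,Z$;
\item $\rho_y=\rho_{k,y}$, $\pi_y=\pi_{k,y}$, and $s=s_{kh}$;
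\item $g=\nabla\ln q_{(k-1)h}$ and $M=e^{-h}\,\nabla\ln q_{kh}(Y)$.
\end{itemize}
Conditional expectations given $Y=y$ are integrals against $\rho_y$.

\section{Proofs for DDPM}\label{scn:proofs}

\subsection{Preliminaries on the KL divergence}

We use the following textbook facts. In each of them the value $+\infty$ is
allowed.

\begin{theorem}[Gaussian LSI; {\cite{Gro75}, \cite[Proposition~5.5.1]{BGL14}}]
\label{thm:lsi}
Let $\pi=\normal(m,\eta I_d)$ with $m\in\R^d$ and $\eta>0$. Every positive $C^1$
probability density $\rho$ on $\R^d$ satisfies
\[
\KL(\rho\mmid\pi)\le\frac\eta2\,
\E_\rho\Bigl\lVert\nabla\ln\frac\rho\pi\Bigr\rVert^2\,.
\]
\end{theorem}

The usual statement has $\pi=\gamma^d$, and the substitution
$x\mapsto m+\sqrt\eta\,x$ gives the one above. An equivalent form of the
inequality~\cite[Theorem~5.2.1]{BGL14} is that, for every initial law $q$ and
every $t\ge0$,
\begin{equation}\label{eq:decay}
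\KL(q_t\mmid\gamma^d)\le e^{-2t}\KL(q\mmid\gamma^d)\,.
\end{equation}

Next, suppose that Markov kernels $\rho$ and $\pi$ carry probability measures
$\mu$ and $\nu$ to $\mu'$ and $\nu'$, respectively. Then
\begin{equation}\label{eq:chain}
\KL(\mu'\mmid\nu')\le\KL(\mu\mmid\nu)+\E_{y\sim\mu}\KL(\rho_y\mmid\pi_y)\,.
\end{equation}
Indeed, by the chain rule the right side is the divergence between the two joint
laws, and passing to marginals does not increase it. Lastly, Pinsker's inequality
states that $\TV^2\le\frac12\KL$. See~\cite[Chapters~2 and~7]{PW25} for these
facts.

\subsection{The discretization argument}

\begin{theorem}[error of one step]\label{thm:step}
Under Assumptions~\ref{ass:lip} and~\ref{ass:score}, for each
$k\in\{1,\dots,N\}$,
\[
\E\KL(\rho_Y\mmid\pi_Y)\le7e^{4h}L^2dh^2+3\,\epssc^2h\,.
\]
\end{theorem}
\begin{proof}
\textbf{Applying the LSI.}
Dividing~\eqref{eq:reverse} by~\eqref{eq:alg} cancels $\varphi$ and shows that
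$\nabla\ln(\rho_y/\pi_y)(x)=g(x)-\beta s(y)$. We apply Theorem~\ref{thm:lsi} for
each $y$ and average over $y\sim q_{kh}$:
\begin{equation}\label{eq:key}
\E\KL(\rho_Y\mmid\pi_Y)\le\frac\eta2\,\E\norm{g(X)-\beta s(Y)}^2\,.
\end{equation}

\textbf{Bounding the right side.}
Let $\theta=\beta e^h-1=\tanh(h/2)\le h/2$. Since
$\beta\,\nabla\ln q_{kh}(Y)=(1+\theta)\,M$,
\[
g(X)-\beta s(Y)=\bigl(g(X)-M\bigr)-\theta M+\beta\,(\nabla\ln q_{kh}-s)(Y)\,.
\]
Lemma~\ref{lem:score} below says that
$M=\E[g(X)\mid Y]=-\eta^{-1/2}\E[Z\mid Y]$. The conditional mean minimizes the
mean squared error among functions of $Y$, so the first expression for $M$ and
Assumption~\ref{ass:lip} give
\begin{equation}\label{eq:variance}
\E\norm{g(X)-M}^2\le\E\norm{g(X)-g(e^hY)}^2\le L^2\E\norm{\sqrt\eta\,Z}^2
=L^2\eta d\,.
\end{equation}
The second expression and Jensen's inequality give $\E\norm M^2\le d/\eta$. We
insert these two bounds and Assumption~\ref{ass:score} into~\eqref{eq:key}, using
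$\norm{a+b+c}^2\le3\,(\norm a^2+\norm b^2+\norm c^2)$:
\[
\E\KL(\rho_Y\mmid\pi_Y)\le
\frac32\,\bigl(L^2d\eta^2+d\theta^2+\eta\beta^2\epssc^2\bigr)\,.
\]
The claim follows from $\eta\le2he^{2h}$, $\theta\le h/2$,
$\eta\beta^2=4\theta\le2h$, and $L\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For each $k$, inequality~\eqref{eq:chain} and Theorem~\ref{thm:step} give
\[
\KL(q_{(k-1)h}\mmid p_{T-(k-1)h})\le\KL(q_{kh}\mmid p_{T-kh})
+7e^{4h}L^2dh^2+3\,\epssc^2h\,.
\]
Iterating over $k=1,\dots,N$, with $q_0=q$ and $p_0=\gamma^d$, we obtain
\[
\KL(q\mmid p_T)\le\KL(q_T\mmid\gamma^d)+7e^{4h}L^2dhT+3\,\epssc^2T\,.
\]
Now~\eqref{eq:decay} yields~\eqref{eq:main_kl}. Pinsker's inequality and the
subadditivity of the square root yield~\eqref{eq:main_tv}.
\end{proof}

\subsection{Auxiliary lemma}

It remains to verify the two classical identities used above.

\begin{lemma}[score identities]\label{lem:score}
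Under Assumption~\ref{ass:lip}, we have $g\in L^2(\rho_y)$ for every $y$, and
\[
M=-\eta^{-1/2}\E[Z\mid Y]=\E[g(X)\mid Y]\,.
\]
\end{lemma}
\begin{proof}
The product of $\varphi$ with any polynomial is bounded, so
by~\eqref{eq:reverse} all moments of $\rho_y$ are finite. As $g$ grows at most
linearly, $g\in L^2(\rho_y)$.

By~\eqref{eq:forward},
$q_{kh}(y)=e^{dh}\int q_{(k-1)h}(x)\,\varphi(x-e^hy)\,\D x$. The gradient
$\nabla\varphi(u)=-u\,\varphi(u)/\eta$ is bounded, so we may differentiate under
the integral sign:
\[
e^{-h}\,\nabla\ln q_{kh}(y)=\int\frac{x-e^hy}{\eta}\,\rho_y(x)\,\D x
=-\eta^{-1/2}\E[Z\mid Y=y]\,.
\]
This is the first identity. For the second, \eqref{eq:reverse} gives
\[
\nabla\rho_y(x)=\Bigl(g(x)-\frac{x-e^hy}{\eta}\Bigr)\,\rho_y(x)\,.
\]
The $C^1$ function $\rho_y$ and its gradient are both integrable, so
$\int\nabla\rho_y=0$. Hence $g(x)$ and $(x-e^hy)/\eta$ have the same mean under
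$\rho_y$.
\end{proof}

\section{Conclusion}

The Gaussian log-Sobolev inequality, which earlier proofs use to control the
initialization of DDPM, also controls its discretization and score estimation
errors when it is applied to one transition at a time. This gives the main
theorem of~\cite{CCL23} without stochastic calculus. We have not tried to recover
the sharper rates known for other schedules and samplers~\cite{BDDD24,CDG23,LY25},
nor the separate results of~\cite{CCL23} on the critically damped Langevin
diffusion. Since~\eqref{eq:key} does not use the Lipschitz assumption, it may
help to shorten some of those proofs as well.

\begin{thebibliography}{SWMG15}

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BDDD24]{BDDD24}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis.
Nearly $d$-linear convergence bounds for diffusion models via stochastic
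localization. \emph{ICLR}, 2024.

\bibitem[Bla65]{Bla65}
N.~M.~Blachman. The convolution inequality for entropy powers.
\emph{IEEE Trans.\ Inform.\ Theory} 11, 1965.

\bibitem[CCDR26]{CCDR26}
F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin.
High-accuracy sampling for diffusion models and log-concave distributions.
arXiv:2602.01338, 2026.

\bibitem[CLL23]{CLL23}
H.~Chen, H.~Lee, and J.~Lu.
Improved analysis of score-based generative modeling: user-friendly bounds under
minimal smoothness assumptions. \emph{ICML}, 2023. arXiv:2211.01916.

\bibitem[Che+23]{CCL23}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R.~Zhang.
Sampling is as easy as learning the score: theory for diffusion models with
minimal data assumptions. \emph{ICLR}, 2023. arXiv:2209.11215.

\bibitem[CDG23]{CDG23}
G.~Conforti, A.~Durmus, and M.~Gentiloni Silveri.
KL convergence guarantees for score diffusion models under minimal data
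assumptions. arXiv:2308.12240, 2023.

\bibitem[DHWD24]{DHWD24}
V.~De~Bortoli, M.~Hutchinson, P.~Wirnsberger, and A.~Doucet.
Target score matching. arXiv:2402.08667, 2024.

\bibitem[Efr11]{Efr11}
B.~Efron. Tweedie's formula and selection bias.
\emph{J.\ Amer.\ Statist.\ Assoc.} 106, 2011.

\bibitem[Gro75]{Gro75}
L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer.\ J.\ Math.} 97, 1975.

\bibitem[HJA20]{HJA20}
J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models.
\emph{NeurIPS}, 2020.

\bibitem[Hua+24]{Hua24}
X.~Huang, D.~Zou, H.~Dong, Y.~Zhang, Y.-A.~Ma, and T.~Zhang.
Reverse transition kernel: a flexible framework to accelerate diffusion
inference. arXiv:2405.16387, 2024.

\bibitem[LLT22]{LLT22}
H.~Lee, J.~Lu, and Y.~Tan.
Convergence for score-based generative modeling with polynomial complexity.
\emph{NeurIPS}, 2022.

\bibitem[LY25]{LY25}
G.~Li and Y.~Yan.
$O(d/T)$ convergence theory for diffusion probabilistic models under minimal
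assumptions. \emph{J.\ Mach.\ Learn.\ Res.} 26, 2025.

\bibitem[LJLS24]{LJLS24}
Y.~Liang, P.~Ju, Y.~Liang, and N.~Shroff.
Broadening target distributions for accelerated diffusion models via a novel
analysis approach. arXiv:2402.13901, 2024.

\bibitem[PW25]{PW25}
Y.~Polyanskiy and Y.~Wu.
\emph{Information Theory: From Coding to Learning}.
Cambridge University Press, 2025.

\bibitem[RP25]{RP25}
G.~Reeves and H.~D.~Pfister.
Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

\bibitem[SWMG15]{SWMG15}
J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan, and S.~Ganguli.
Deep unsupervised learning using nonequilibrium thermodynamics.
\emph{ICML}, 2015.

\bibitem[Sta59]{Sta59}
A.~J.~Stam. Some inequalities satisfied by the quantities of information of
Fisher and Shannon. \emph{Information and Control} 2, 1959.

\end{thebibliography}

\end{document}
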